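# Sharp Conditions for Softmax Policy Gradient under Self-Play: Stability of Pure Evolutionarily Stable Strategies and Stationarity in Rock–Paper–Scissors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The long-run behaviour of policy gradient (PG) in games depends on the noise created by sampling actions. We study tabular softmax PG with a constant learning rate under self-play in symmetric two-player matrix games. For a diffusion model of this algorithm, Leung, Hu and Leung gave sufficient conditions for stochastic stability and for a stationary distribution, both of which restrict the learning rate. We obtain necessary and sufficient conditions, for their diffusion and for the algorithm itself. At every learning rate, a pure evolutionarily stable strategy is stochastically stable if and only if it is a strict equilibrium or the baseline at that strategy equals its payoff. For every three-action rock–paper–scissors game, we determine exactly which learning rates admit a stationary distribution on fully mixed policies, including the critical rate. For strictly stable games with any number of actions and a fully mixed equilibrium, we give an explicit sufficient condition.

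## KEYWORDS

policy gradient, self-play, stochastic stability, stationary distribution

## 1 INTRODUCTION

Evolutionary game theory offers a natural language for multi-agent learning. The mean dynamics of softmax PG are closely related to the replicator dynamics, and their stability is tied to the notion of an evolutionarily stable strategy (ESS) [2]. An actual learner samples its actions, however, and with a constant learning rate the resulting noise does not average out.

Leung, Hu and Leung [14] model this noise by a diffusion. Their Theorem 4.5 states that a pure ESS is stochastically stable under self-play if the learning rate is below a bound, and globally so if the strategy is also strictly dominant. Their Theorem 4.8 gives a similar condition for a stationary distribution in strictly stable games. Both bounds depend on a reference policy, neither is shown to be necessary, and neither theorem covers the discrete algorithm.

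In this paper, we treat the diffusion and the algorithm together, and allow the baseline $b$ to be any smooth function of the policy. We first show that the learning rate plays no part in the stability of a pure ESS $e_i$ (Theorem 4.3). Such a strategy is stable exactly when it is a strict equilibrium or $b(e_i)=A_{ii}$. Thus the baseline, which does not appear in the mean dynamics, decides the stability of every non-strict pure ESS. For global convergence, we also weaken strict dominance to global evolutionary stability.

The learning rate does decide stationarity. Throughout, a stationary distribution means one carried by fully mixed policies. For any number of actions, we give an explicit condition for existence and a condition for non-existence (Theorem 4.5). For all three-action rock–paper–scissors (RPS) games, we prove that a stationary distribution exists at learning rate $\alpha$ if and only if
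$$\rho(\alpha)\rho(2\alpha)\rho(3\alpha)<1,$$
where $\rho$ is an elementary function of the payoffs and the baseline (Theorem 4.7). In the "good RPS" game with zero baseline, [14] reports the sufficient bound $0.11$. The exact threshold is $0.192\ldots$ for the diffusion and $0.242\ldots$ for the algorithm.

## 2 RELATED RESEARCH

**Policy Gradient in Games.** Bernasconi *et al.* [2] analyse the mean dynamics of softmax PG. Their stochastic extension [14] is the work closest to ours. Russell *et al.* [19] carry the diffusion approach to populations with partner selection and obtain a stationary measure, which may have atoms at pure strategies. Giannou *et al.* [6] prove local convergence of PG methods in stochastic games with vanishing step sizes.

**Constant Learning Rates in Bandits.** Mei *et al.* [16] show that the noise of softmax PG is controlled by its expected progress, and [17] proves convergence to a unique optimal arm at every learning rate. Jia and Ouyang [11] prove a diffusion counterpart for distinct means. Baudry *et al.* [1] find a sharp learning-rate threshold for logarithmic regret with two arms. Chung *et al.* [5] show that baselines can affect convergence as well as variance.

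We borrow several tools from this literature: the comparison of noise with drift [16], the variables $e^{-y_k}$ [11, 13], and small powers of probability ratios [11]. Our treatment of strict equilibria is an adaptation of these ideas. Non-strict ESSs and cyclic payoffs have no bandit analogue and need further arguments.

**Other Stochastic Game Dynamics.** Imhof [10] and Hofbauer and Imhof [8] study stability and recurrence of replicator dynamics with aggregate shocks. For regularized learning, Giannou *et al.* [7] identify stochastic asymptotic stability with strictness. Cauvin *et al.* [4] and Lotidis *et al.* [15] describe when noise drives play to the boundary and when play concentrates near equilibrium. These results do not apply to softmax PG, whose parameter drift and variance both vanish at pure strategies.

## 3 PRELIMINARIES

### 3.1 Symmetric Games

Let $A\in\mathbb R^{d\times d}$, $d\ge2$, be the payoff matrix, and let $\Delta$ be the simplex of policies, with vertices $e_i$ and boundary $\partial\Delta$. The strategy $e_i$ is a *strict Nash equilibrium* if $A_{ki}<A_{ii}$ for all $k\ne i$. It is an *ESS* if $(e_i-\pi)^\top A\pi>0$ for all $\pi\neq e_i$ near $e_i$, and a *global ESS* if this holds for all $\pi\ne e_i$. Every strict equilibrium is an ESS, and every strictly dominant strategy is both a strict equilibrium and a global ESS. The game is *strictly stable* if $(\pi-\phi)^\top A(\pi-\phi)<0$ for all $\pi\ne\phi$ in $\Delta$.

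### 3.2 Policy Gradient under Self-Play

A parameter $y$ defines the policy $\pi_k=e^{y_k}/Z$, where $Z=\sum_l e^{y_l}$. The baseline $b$ is a smooth function on a neighbourhood of $\Delta$, for example a constant or the *value baseline* $\pi^\top A\pi$. Put $r_{kl}(\pi)=A_{kl}-b(\pi)$ and $R=\max_{k,l,\pi}|r_{kl}(\pi)|$.

The learner and its copy draw actions $I,J$ independently from $\pi$. With learning rate $\alpha>0$, the PG increment is
$$\xi=\alpha\, r_{IJ}(\pi)\,(e_I-\pi).$$
Its mean $\mu$ has entries $\mu_k=\alpha\pi_k(e_k-\pi)^\top A\pi$, and we write $\Sigma$ for its covariance. We consider the algorithm and the diffusion of [14]:
$$y(t+1)=y(t)+\xi,\tag{A}$$
$$dy=\mu\,dt+\sqrt\Sigma\,dW_t.\tag{D}$$
Since $\Sigma$ has bounded second derivatives, $\sqrt\Sigma$ is Lipschitz [20, Theorem 5.2.3], so (D) is well posed.

Both processes conserve $\sum_k y_k$, so we work on $\mathcal Y=\{y:\sum_k y_k=0\}$. This space parametrizes the fully mixed policies. A *stationary distribution* is an invariant probability measure on $\mathcal Y$.

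## 4 THE LONG-RUN DYNAMICS OF POLICY GRADIENT

In this section, we first set up a common calculus for (A) and (D). We then treat pure strategies, stationary distributions in general games, and RPS games. Statements apply to both processes unless we say otherwise. Proofs are in the appendix.

### 4.1 Parameter Dynamics in Exponential Coordinates

The generator is $LF=\mathbb E F(y+\xi)-F(y)$ for (A), and $LF=\mu\cdot\nabla F+\frac12\operatorname{tr}(\Sigma\nabla^2F)$ for (D). For (A), time integrals denote sums. Write $\Gamma(F)=\nabla F^\top\Sigma\nabla F$. The letters $c,C$ denote positive constants, independent of $y$, that may change from line to line.

Put $X_k=e^{-y_k}$ and $M=\max_kX_k\ge1$. The sets $\{M\le N\}$ are compact, and
$$\prod_kX_k=1,\qquad X_k\pi_k=\frac1Z,\qquad d\le Z=\sum_k\prod_{l\ne k}X_l\le dM^{d-1}.\tag1$$
The definition of $\xi$ gives
$$|\xi_k|\le\alpha R,\qquad \mathbb E|\xi_k|\le C\pi_k(1-\pi_k),\qquad \mathbb E\xi_k^2\le\alpha^2R^2\pi_k(1-\pi_k).\tag2$$
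For a monomial $X^n=e^{-n\cdot y}$ with real exponents, Taylor's formula gives
$$LX^n=X^n(-n\cdot\mu+E_n),\qquad c\operatorname{Var}(n\cdot\xi)\le E_n\le C\,\mathbb E(n\cdot\xi)^2,\tag3$$
uniformly over bounded sets of $n$. With $S_n=\sum_{k:n_k\ne0}\pi_k(1-\pi_k)$, it follows that
$$|LX^n|+\mathbb E|X^n(y+\xi)-X^n(y)|\le CS_nX^n,\qquad\Gamma(X^n)\le CS_n(X^n)^2.\tag4$$

We use the following standard drift criteria.

**Lemma 4.1.** *Let $F\ge0$ be $C^2$ and let $\varphi\ge0$ be continuous.*

i. *If $LF\le-\varphi$ before a stopping time $\tau$, then $F(y(t\wedge\tau))$ is an almost surely convergent supermartingale, and $\mathbb E\int_0^\tau\varphi\,dt\le F(y(0))$.*

ii. *If $LF\le C-\varphi$ everywhere, then $\int\varphi\,d\nu\le C$ for every stationary distribution $\nu$.*

iii. *Suppose $F\to\infty$ as $M\to\infty$, and $LF\le-c$ outside a compact set. For (A), a stationary distribution exists [18, Theorem 12.3.4]. For (D), if $\Sigma$ is everywhere positive definite on $\mathcal Y$, there is a unique stationary distribution, and $y(t)$ converges to it in law from every initial point [12, Chapter 4].*

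### 4.2 Stochastic Stability of Pure Strategies under Self-Play

We use the stability notions of [14]. Initial policies are always fully mixed.

**Definition 4.2.** *The strategy $e_i$ is* stochastically stable *(SS) if, for each neighbourhood $U$ of $e_i$, the probability of staying in $U$ forever tends to $1$ as $\pi(0)\to e_i$. It is* stochastically asymptotically stable *(SAS) if it is SS and $\Pr\{\pi(t)\to e_i\}\to1$ as $\pi(0)\to e_i$. It is* globally stochastically asymptotically stable *(GSAS) if it is SS and $\pi(t)\to e_i$ almost surely from every initial policy.*

**Theorem 4.3.** *Let $\alpha>0$ be arbitrary.*

i. *If $b(e_i)\ne A_{ii}$, the following are equivalent: $e_i$ is SS; $e_i$ is SAS; $e_i$ is a strict Nash equilibrium.*

ii. *If $b(e_i)=A_{ii}$ and $e_i$ is an ESS, then $e_i$ is SAS.*

iii. *If $e_i$ is a global ESS, and either it is strict or $b(e_i)=A_{ii}$, then $e_i$ is GSAS.*

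Hence a pure ESS is SS if and only if it is strict or $b(e_i)=A_{ii}$, and in that case it is SAS. The same condition characterizes GSAS for a pure global ESS. With the value baseline, all pure ESSs of a game are SAS simultaneously, at every learning rate.

The role of the baseline has a simple explanation. Suppose an alternative best reply has small probability $\varepsilon$. The drift against it has order $\varepsilon^2$, whereas the variance has order $\varepsilon$. Matching the baseline to $A_{ii}$ lowers the variance to order $\varepsilon^2$, which no reduction of the learning rate can do.

### 4.3 Existence of Stationary Distribution under Self-Play

A mild condition makes the noise non-degenerate.

**Lemma 4.4.** *If $A$ has at most one constant row, then $\Sigma$ is everywhere positive definite on $\mathcal Y$. Every strictly stable game has at most one constant row.*

**Theorem 4.5.** *Suppose $A$ has at most one constant row. Let $p$ be a fully mixed policy, and put $\kappa=\min_{\pi\in\partial\Delta}(p-\pi)^\top A\pi$.*

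i. *If $d\alpha R^2e^{d\alpha R}<2\kappa$, then (A) has a stationary distribution. If $d\alpha R^2<2\kappa$, then (D) converges in law to a unique stationary distribution.*

ii. *If $(p-\pi)^\top A\pi\le0$ for all $\pi\in\Delta$, then neither process has a stationary distribution at any learning rate.*

When $p$ is a fully mixed equilibrium, $(p-\pi)^\top A\pi=-(\pi-p)^\top A(\pi-p)$. So $\kappa>0$ in every strictly stable game with such an equilibrium, while zero-sum games with such an equilibrium satisfy the inequality in part ii. The bound in part i is conservative. We next replace it by an exact one for cyclic games.

### 4.4 The Critical Learning Rate in RPS Games

**Definition 4.6.** *A game with $d=3$ is an* RPS game *if $A_{j+1,j}>A_{jj}>A_{j-1,j}$ for every $j$, with indices modulo $3$.*

No symmetry among the three actions is assumed. Write $\bar r_{kj}=A_{kj}-b(e_j)$, and for $k\ne j$ define
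$$\psi_{kj}(s)=\begin{cases}e^{-s\bar r_{kj}}-1+s\bar r_{jj}&\text{for (A)},\\[2pt]-s(\bar r_{kj}-\bar r_{jj})+\frac12s^2\bar r_{kj}^{\,2}&\text{for (D)}.\end{cases}\tag5$$
Put $w_j=-\psi_{j+1,j}$ and $\ell_j=\psi_{j-1,j}$. Their slopes at zero are the win $A_{j+1,j}-A_{jj}$ and the loss $A_{jj}-A_{j-1,j}$. For $s>0$, let
$$\rho(s)=\prod_{j=1}^3\frac{\ell_j(s)}{w_j(s)},$$
with $\rho(s)=\infty$ if some $w_j(s)\le0$.

**Theorem 4.7.** *Consider an RPS game.*

i. *A stationary distribution exists if and only if*
$$\rho(\alpha)\rho(2\alpha)\rho(3\alpha)<1.\tag6$$
*For (D), it is then unique and is the limit in law from every initial policy.*

ii. *If $\prod_j(A_{j+1,j}-A_{jj})>\prod_j(A_{jj}-A_{j-1,j})$, then (6) holds exactly for $\alpha<\alpha_c$, where $\alpha_c\in(0,\infty)$ is the unique rate at which the left side of (6) equals $1$. Otherwise (6) fails for every $\alpha>0$.*

iii. *If $\rho(\alpha)\rho(2\alpha)<1$, then almost surely the process visits a fixed compact subset of $\mathcal Y$ at arbitrarily large times. When $\alpha_c$ exists, this condition holds on an open interval containing it.*

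The inequality in part ii is the classical condition for the boundary cycle to repel the replicator dynamics [9]. Condition (6) gives the exact correction for a positive learning rate. By part iii, at and just above $\alpha_c$ the policy keeps returning to the interior, although it has no stationary distribution.

The proof rests on two observations. Near $e_j$, the operator $ZL$ approximately sends $X_k^n$ to $\psi_{kj}(n\alpha)X_k^{n-1}$, so it acts on polynomials. Also, $Z$ is quadratic in $X$, so a Lyapunov function should be cubic. The nine relevant coefficients of a cubic form are linked in a single cycle of inequalities, which is solvable exactly under (6). Similar products occur in the moment formulas for exponential functionals of Lévy processes [3].

## 5 EXAMPLES

In this section, we apply the theorems to a game with a tie and to the games of [14]. All numbers come from the formulas above.

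### 5.1 Pure Strategies

In the Prisoner's Dilemma, defection is GSAS. In the Stag Hunt, both pure equilibria are SAS. These conclusions hold for every learning rate and baseline.

For $A=\begin{pmatrix}1&1\\1&0\end{pmatrix}$, the strategy $e_1$ is a non-strict global ESS. With $b\equiv1$ it is GSAS at every learning rate. With any other constant baseline it is not SS at any learning rate. For $b\equiv0$, the first expression in equation (8) of [14] is positive at fully mixed policies near $e_1$ but tends to zero at $e_1$. No fixed rate satisfies that bound on a whole neighbourhood, and Theorem 4.3 shows that this reflects a real instability.

### 5.2 RPS Games

Standard and bad RPS have no stationary distribution, for any learning rate or baseline. This proves what the experiments in [14] suggested.

In good RPS, a win pays $2$, a loss $-1$ and a tie $0$. With $b\equiv0$ we obtain:

| Process | Equation for $\alpha_c$ | $\alpha_c$ |
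|---|---|---|
| (D) | $(2+\alpha)(2+2\alpha)(2+3\alpha)=64(1-\alpha)(1-2\alpha)(1-3\alpha)$, $\ \alpha<\frac13$ | $0.192\ldots$ |
| (A) | $e^{12\alpha}=(1+e^\alpha)(1+e^{2\alpha})(1+e^{3\alpha})$ | $0.242\ldots$ |

At $\alpha=0.2$, the algorithm therefore has a stationary distribution while its diffusion model has none.

## 6 CONCLUSIONS

We have characterized the stochastic stability of pure ESSs under softmax PG self-play, and the existence of a stationary distribution in three-action RPS games. The first depends only on strictness and the baseline. The second is governed by an explicit critical learning rate, which can differ between the algorithm and its diffusion model. We have not determined exact thresholds for general games, nor whether the stationary distribution of the discrete algorithm is unique.

## REFERENCES

[1] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. 2025. Does stochastic gradient really succeed for bandits? In *NeurIPS*.

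[2] M. Bernasconi, F. Cacciamani, S. Fioravanti, N. Gatti, and F. Trovò. 2025. The evolutionary dynamics of soft-max policy gradient in multi-agent settings. *Theoretical Computer Science* 1027, 115011.

[3] J. Bertoin and M. Yor. 2005. Exponential functionals of Lévy processes. *Probability Surveys* 2.

[4] P.-L. Cauvin, D. Legacci, and P. Mertikopoulos. 2025. The impact of uncertainty on regularized learning in games. arXiv:2506.13286.

[5] W. Chung, V. Thomas, M. C. Machado, and N. Le Roux. 2021. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. In *ICML*.

[6] A. Giannou, K. Lotidis, P. Mertikopoulos, and E.-V. Vlatakis-Gkaragkounis. 2022. On the convergence of policy gradient methods to Nash equilibria in general stochastic games. In *NeurIPS*.

[7] A. Giannou, E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos. 2021. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. In *COLT*.

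[8] J. Hofbauer and L. A. Imhof. 2009. Time averages, recurrence and transience in the stochastic replicator dynamics. *Annals of Applied Probability* 19.

[9] J. Hofbauer and K. Sigmund. 1998. *Evolutionary Games and Population Dynamics.* Cambridge University Press.

[10] L. A. Imhof. 2005. The long-run behavior of the stochastic replicator dynamics. *Annals of Applied Probability* 15.

[11] Y. Jia and D. Ouyang. 2026. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593.

[12] R. Khasminskii. 2012. *Stochastic Stability of Differential Equations* (2nd ed.). Springer.

[13] T. Lattimore. 2026. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.

[14] C.-w. Leung, S. Hu, and H.-f. Leung. 2024. The stochastic evolutionary dynamics of softmax policy gradient in games. In *AAMAS*, 1101–1109.

[15] K. Lotidis, P. Mertikopoulos, N. Bambos, and J. Blanchet. 2025. Multi-agent learning under uncertainty: Recurrence vs. concentration. arXiv:2512.08132.

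[16] J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans. 2023. Stochastic gradient succeeds for bandits. In *ICML*.

[17] J. Mei et al. 2024. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *NeurIPS*.

[18] S. Meyn and R. L. Tweedie. 2009. *Markov Chains and Stochastic Stability* (2nd ed.). Cambridge University Press.

[19] B. Russell, C.-w. Leung, and P. Turrini. 2026. The dynamics of policy gradient in social dilemmas with partner selection. arXiv:2605.18185.

[20] D. W. Stroock and S. R. S. Varadhan. 1979. *Multidimensional Diffusion Processes.* Springer.

## APPENDIX A: AUXILIARY RESULTS

**Proof of Lemma 4.1.** The process $F(y(t))-\int_0^tLF$ is a local martingale. Localization and Fatou's lemma give part i. In part ii they give $\mathbb E_y\int_0^t\varphi\le F(y)+Ct$. By stationarity,
$$\int(\varphi\wedge N)\,d\nu\le\int\min(N,\,C+F/t)\,d\nu.$$
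Let $t\to\infty$ and then $N\to\infty$. Part iii is the cited result. The chain (A) is weak Feller, as required there, because its increments and their probabilities are continuous in $y$. ∎

**Proof of Lemma 4.4.** Let $0\ne v\in\mathcal Y$. If $v^\top\Sigma v=0$, then $r_{kl}(\pi)(v_k-v\cdot\pi)$ does not depend on $(k,l)$. The second factor is nonzero both where $v_k$ is largest and where it is smallest, so two rows of $A$ are constant. If rows $k\ne l$ are constant, then $(e_k-e_l)^\top A(e_k-e_l)=0$, which excludes strict stability. ∎

Our non-existence proofs use the following form of a standard truncation argument.

**Lemma A.1.** *Let $\nu$ be stationary, let $F\ge0$ be $C^2$, and let $\varphi\in L^1(\nu)$. For (A), assume $\mathbb E|F(y+\xi)-F(y)|\le\varphi$. For (D), assume $|LF|\le\varphi$ and $\Gamma(F)\le(1+F)\varphi$. Then $\int LF\,d\nu=0$.*

*Proof.* Take a smooth $\chi$ with $0\le\chi'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. For $N\ge1$, the function $F_N=N\chi(F/N)$ is bounded and satisfies $|LF_N|\le C\varphi$ uniformly in $N$. For (A), this holds because $\chi$ is $1$-Lipschitz. For (D), it follows from
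$$LF_N=\chi'(F/N)\,LF+\chi''(F/N)\,\Gamma(F)/(2N).$$
Under $\nu$, the local martingale $F_N(y(t))-\int_0^tLF_N$ is thus dominated on $[0,1]$ by an integrable variable. Taking expectations gives $\int LF_N\,d\nu=0$. Since $LF_N\to LF$ pointwise, dominated convergence applies. ∎

## APPENDIX B: PROOF OF THEOREM 4.3

Take $i=1$, and write $\varepsilon=1-\pi_1$ and $g(\pi)=(e_1-\pi)^\top A\pi$. Then $\mu_1=\alpha\pi_1g$.

### B.1 Local Stability

Assume that $e_1$ is an ESS, and that it is strict or $b(e_1)=A_{11}$. Write $\pi=(1-\varepsilon)e_1+\varepsilon x$ with $x\in\Delta$ and $x_1=0$. Put
$$h(\pi)=\sum_k\pi_k(A_{11}-A_{k1}),\qquad D=h(\pi)+\varepsilon^2.$$

*The drift.* Expanding $g$ gives $g(\pi)=\varepsilon(1-\varepsilon)h(x)+\varepsilon^2g(x)$. The ESS property implies that $h(x)\ge0$, and that $g(x)>0$ whenever $h(x)=0$. By compactness, there are $\kappa_0,K>0$ with $g(x)\ge\kappa_0-Kh(x)$ for all such $x$. Since $h(\pi)=\varepsilon h(x)$,
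$$g(\pi)\ge\big(1-(K+1)\varepsilon\big)h(\pi)+\kappa_0\varepsilon^2.\tag7$$

Split the actions $k\ne1$ into $B=\{k:A_{k1}<A_{11}\}$ and $T=\{k:A_{k1}=A_{11}\}$. We have $\sum_B\pi_k\le Ch(\pi)$ and $\mu_k=\alpha\pi_k(A_{k1}-A_{11}+O(\varepsilon))$. So for small $\varepsilon$,
$$\mu_k\le0\ \ (k\in B),\qquad-\sum_B\mu_k\le\alpha(1+C\varepsilon)h(\pi),\qquad|\mu_k|\le C\varepsilon^2x_k\ \ (k\in T).\tag8$$

*The noise.* We claim that
$$\mathbb E|\xi|^2\le CD.\tag9$$
The event $I=1$ contributes $O(\varepsilon^2)$, and the event $I\in B$ contributes $O(h(\pi))$. If $T\ne\emptyset$, then $b(e_1)=A_{11}$, so $r_{k1}(\pi)=O(\varepsilon)$ for $k\in T$. The event $\{I\in T,J=1\}$ therefore contributes $O(\varepsilon^3)$. The remaining event $\{I\in T,J\ne1\}$ has probability at most $\varepsilon^2$. This proves (9).

*The Lyapunov function.* For $\beta\in(0,1]$, let $W=\sum_{k\ne1}(\pi_k/\pi_1)^\beta$. Since $\sum_kx_k^\beta\ge1$, we have $\varepsilon^\beta\le W\le d(\varepsilon/\pi_1)^\beta$. By (3) and (9), with constants independent of $\beta$,
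$$LW\le\beta(\varepsilon/\pi_1)^\beta\Big[\sum_{k\ne1}x_k^\beta(\mu_k-\mu_1)+C\beta D\Big].$$
Note that $x_k(1-x_k^\beta)\le\beta x_k\log(1/x_k)\le\beta$. For small $\varepsilon$ we have $\mu_1\ge0$, so (8) and $\sum_k\mu_k=0$ give
$$\sum_{k\ne1}x_k^\beta(\mu_k-\mu_1)\le-\mu_1+\sum_T\mu_k+C\beta\varepsilon^2=-2\mu_1-\sum_B\mu_k+C\beta\varepsilon^2.$$
By (7) and (8), the right side is at most $-cD+C\beta\varepsilon^2$. Fix $\beta$ small. Then $LW\le-c\varepsilon^{2+\beta}$ on $\{\varepsilon<\delta\}$ for all small $\delta$.

By Lemma 4.1(i) and the maximal inequality, the process leaves this set with probability at most $W(y(0))/\delta^\beta$. This tends to zero as $\pi(0)\to e_1$. On the event that it never leaves, $W$ converges and $\int_0^\infty\varepsilon^{2+\beta}dt<\infty$. The limit of $W$ is then zero, so $\pi(t)\to e_1$. Hence $e_1$ is SAS.

### B.2 Global Stability

Assume in addition that $e_1$ is a global ESS. By (7) and compactness, $g\ge cD$ on $\Delta$. Also $\mathbb E\xi_1^2\le C\pi_1D$ on $\Delta$, by (9) near $e_1$ and by (2) elsewhere. For small $\beta\in(0,1]$, (3) gives
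$$LX_1^\beta\le-cX_1^\beta\pi_1D=-cX_1^{\beta-1}D/Z.$$
By Lemma 4.1(i), $X_1$ is almost surely bounded in time, and consequently $\int_0^\infty(D/Z)\,dt<\infty$.

On the other hand, $\int_0^\infty dt/Z=\infty$ almost surely. Indeed, (1) and (4) give $LX_k\le C/Z$. So $X_k-C\int_0^tZ^{-1}$, stopped when the integral exceeds $N$, is a local supermartingale bounded below, and it converges. On the event $\int_0^\infty dt/Z<\infty$, every $X_k$ is therefore bounded. Then $Z$ is bounded by (1), which makes the integral infinite, a contradiction.

It follows that $\liminf D=0$, so the policy almost surely enters every neighbourhood of $e_1$. The strong Markov property and B.1 now give $\pi(t)\to e_1$ almost surely.

### B.3 Instability

Assume $b(e_1)\ne A_{11}$ and $A_{k1}\ge A_{11}$ for some $k\ne1$. Put $\theta=y_k-y_1$, $\zeta=\xi_k-\xi_1$ and $\eta=1-\pi_1-\pi_k$. The formula for $\mu$ gives
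$$\mathbb E\zeta=2\alpha\pi_1\pi_k(A_{k1}-A_{11})+O(\pi_k^2+\eta).$$
Let $f(\theta)=-\theta-e^{\theta/2}$. This function is decreasing, and it is positive for $\theta\le-1$. By (3),
$$Lf\le-\big(1+\tfrac12e^{\theta/2}\big)\mathbb E\zeta-c\,e^{\theta/2}\operatorname{Var}\zeta.$$

If $A_{k1}>A_{11}$, the first term is at most $-c\pi_k+C\eta$ near $e_1$. If $A_{k1}=A_{11}$, then $r_{k1}(e_1)\ne0$, and the outcome $(I,J)=(k,1)$ shows that $\operatorname{Var}\zeta\ge c\pi_k$ near $e_1$. Since $e^{\theta/2}\ge\pi_k^{1/2}$, in both cases
$$Lf\le-c\pi_k^{3/2}+C\eta\quad\text{near }e_1.\tag{10}$$

Fix $\theta_*\ge1+2\alpha R$ so large that (10) applies whenever $\theta<-\theta_*$ and $\eta$ is small. Let the initial value $\theta_0<-\theta_*$ be arbitrary, and choose $N$ with $f(-N)\ge8f(\theta_0)$. By (10), there are $\eta_N,c_N>0$ with $Lf\le-c_N$ on
$$\{-N<\theta<-\theta_*,\ \eta<\eta_N\}.$$
Start in this set and let $\tau$ be the exit time. Up to and including $\tau$, we have $f\ge0$. Lemma 4.1(i) gives $\Pr\{\theta(\tau)\le-N\}\le\frac18$ and $\Pr\{\tau>t_0\}\le\frac18$, where $t_0=8f(\theta_0)/c_N$.

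The increments of (A) and the coefficients of (D) are bounded. Hence $\sup_{t\le t_0}|y(t)-y(0)|$ is bounded in probability, uniformly in $y(0)$. Moreover, $\eta(t)\le\eta(0)e^{2|y(t)-y(0)|}$. For small enough $\eta(0)$, the probability that $\eta$ reaches $\eta_N$ by time $t_0$ is thus at most $\frac18$.

With probability at least $\frac58$, then, $\pi_k/\pi_1$ reaches the fixed level $e^{-\theta_*}$. Since the initial policy can be arbitrarily close to $e_1$, the strategy is not SS. Together with B.1 and B.2, this proves the theorem. ∎

## APPENDIX C: PROOF OF THEOREM 4.5

Let $V=\sum_kp_kX_k$ and $g_p=(p-\pi)^\top A\pi$. By (1), $\mu\cdot\nabla V=-\alpha g_p/Z$.

*Part i.* Consider the segment $y+t\xi$, $0\le t\le1$, with primes denoting derivatives in $t$. Cauchy–Schwarz gives $(V')^2\le VV''$, so $(V^d)''\le d^2V^{d-1}V''$. Along the segment, each $X_k$ grows by a factor of at most $e^{\alpha R}$. Also, $\sum_kp_kX_k\mathbb E\xi_k^2\le\alpha^2R^2/Z$ by (1) and (2). For (A), Taylor's formula yields
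$$LV^d\le\frac{d\alpha V^{d-1}}Z\Big(-g_p+\frac d2\alpha R^2e^{d\alpha R}\Big).$$
For (D), the same bound holds without the exponential, because $V^d$ is convex and $\Sigma\preceq\mathbb E\xi\xi^\top$.

By (1), $V^{d-1}/Z\ge(\min_kp_k)^{d-1}/d$. As $M\to\infty$, the policy approaches $\partial\Delta$, so $\liminf g_p\ge\kappa$. Therefore $LV^d\le-c$ outside a compact set, and Lemmas 4.1(iii) and 4.4 apply.

*Part ii.* By (3) and Lemma 4.4, $LV>-\alpha g_p/Z\ge0$ everywhere. By (1) and (4), $V$ satisfies the hypotheses of Lemma A.1 with $\varphi$ constant. A stationary distribution $\nu$ would give $\int LV\,d\nu=0$, which is impossible. ∎

## APPENDIX D: PROOF OF THEOREM 4.7

Put $\mathcal L=ZL$. Here $Z=X_1X_2+X_2X_3+X_3X_1\le3M^2$. At a given state, let $u\le v\le M$ be the ordered coordinates of $X$. Choose $j$ with $X_j=u$, and put $\varepsilon=1-\pi_j$. From (1),
$$u\le M^{-1/2}\le v,\qquad1\le Zu\le3,\qquad\pi_k(1-\pi_k)\le\varepsilon\le\frac2{Zv}\le\frac{2u}v.\tag{11}$$

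In an RPS game, row $k+1$ exceeds row $k$ in columns $k$ and $k+1$, and is below it in column $k-1$. So no row weakly dominates another. In particular, at most one row is constant, and Lemma 4.4 applies.

### D.1 The Function $\rho$

Each $\psi_{kj}$ is convex and vanishes at zero, and it is strictly convex unless $\bar r_{kj}=0$. Hence $\ell_j(s)/s$ is positive and nondecreasing, while $w_j(s)/s$ is nonincreasing. At least one of the two is strictly monotone, since $\bar r_{j+1,j}\ne\bar r_{j-1,j}$. Therefore $\rho$ is continuous into $(0,\infty]$ and strictly increasing where finite, with
$$\rho(0+)=\prod_j\frac{A_{jj}-A_{j-1,j}}{A_{j+1,j}-A_{jj}}.$$

Moreover, $\rho(s)\to\infty$ as $s\to\infty$. This is clear if some $w_j$ reaches zero at a positive argument. Otherwise (5) forces $\bar r_{jj}\le0$ for (A), and $\bar r_{j+1,j}=0$ for (D). In both cases $\bar r_{j-1,j}<0$, so $\ell_j$ grows superlinearly while $w_j$ grows at most linearly. This proves part ii.

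At $\alpha_c$, strict monotonicity gives $\rho(3\alpha_c)>1$, and so
$$\rho(\alpha_c)\rho(2\alpha_c)<1.\tag{12}$$
By continuity, the same inequality holds near $\alpha_c$.

### D.2 The Generator on Polynomials

Define a linear operator $\mathcal L_j$ on polynomials by
$$\mathcal L_jX^n=\sum_{k:n_k>0}\psi_{kj}(n_k\alpha)\frac{X^n}{X_k}\quad\text{if }n_j=0,\qquad\mathcal L_jX^n=0\quad\text{if }n_j>0.$$

**Lemma D.1.** *For each polynomial $P$ of degree at most $3$, we have $|\mathcal LP-\mathcal L_jP|\le C\varepsilon M^2$.*

*Proof.* It suffices to treat a monomial $X^n$. If $n_j>0$, then (4) and (11) give $|\mathcal LX^n|\le C\varepsilon ZX^n\le C\varepsilon X^n/X_j\le C\varepsilon M^2$.

Now let $n_j=0$, and put $\sigma=\sum_{k:n_k>0}\pi_k\le\varepsilon$. We have $n\cdot\xi=\alpha r_{IJ}(\pi)(n_I-n\cdot\pi)$ and $n\cdot\pi=O(\sigma)$.

For (A), consider $LX^n/X^n=\mathbb E[e^{-n\cdot\xi}-1]$. An event $I=k$ with $n_k>0$ contributes $\pi_k(e^{-n_k\alpha\bar r_{kj}}-1+O(\varepsilon))$. On the event $n_I=0$, the integrand is $\alpha r_{IJ}(\pi)\,n\cdot\pi+O(\sigma^2)$. Since $(I,J)=(j,j)$ with probability $1-O(\varepsilon)$, this event contributes $\alpha\bar r_{jj}\,n\cdot\pi+O(\varepsilon\sigma)$.

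For (D), we have $LX^n/X^n=-n\cdot\mu+\frac12\operatorname{Var}(n\cdot\xi)$. The same decomposition gives
$$n\cdot\mu=\alpha\sum_kn_k\pi_k(\bar r_{kj}-\bar r_{jj})+O(\varepsilon\sigma),\qquad\operatorname{Var}(n\cdot\xi)=\alpha^2\sum_kn_k^2\pi_k\bar r_{kj}^{\,2}+O(\varepsilon\sigma).$$

In both cases, $LX^n=X^n\sum_{k:n_k>0}\pi_k\big(\psi_{kj}(n_k\alpha)+O(\varepsilon)\big)$. Multiply by $Z$ and use $Z\pi_k=1/X_k$. ∎

### D.3 A Correction along the Edges

The error in Lemma D.1 is not small when the policy is between two vertices. We absorb it with a function of lower degree.

For each $l$, row $l-1$ exceeds row $l+1$ in both columns $l\pm1$. Expanding $\mu_k=\alpha\pi_k\sum_i\pi_i(e_k-e_i)^\top A\pi$ therefore gives
$$\mu_{l-1}\ge c\pi_{l-1}\pi_{l+1}-C\pi_l,\qquad\mu_{l+1}\le-c\pi_{l-1}\pi_{l+1}+C\pi_l.\tag{13}$$
For $q\in[1,3]$ and $\gamma\in(0,1]$, (2), (3) and (13) imply
$$\frac{L(X_l^qX_{l-1}^\gamma)}{X_l^qX_{l-1}^\gamma}\le C\pi_l-(c\gamma-C\gamma^2)\pi_{l-1}\pi_{l+1},$$
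with constants independent of $q$ and $\gamma$. Fix $\gamma\in(0,\frac14]$ small enough that $c\gamma>C\gamma^2$. Then, for all $q\in[1,3]$,
$$\mathcal L(X_l^qX_{l-1}^\gamma)\le CX_l^{q-1}X_{l-1}^\gamma-cX_l^qX_{l-1}^{\gamma-1}\pi_{l+1}.\tag{14}$$

Set $q_0=(3+\gamma)/2$ and $G=\sum_lX_l^{q_0}X_{l-1}^\gamma$. Since $q_0+\gamma\le15/8$, we have $0\le G\le3M^{15/8}$.

**Lemma D.2.** *For each polynomial $P$ of degree at most $3$, there are $K,C>0$ such that*
$$\mathcal L(P+KG)\le\mathcal L_jP+CM^{7/8},\qquad\mathcal L(P-KG)\ge\mathcal L_jP-CM^{7/8}.$$

*Proof.* Apply (14) with $q=q_0$. The positive terms are at most $CM^{7/8}$. Among the negative terms, keep one with $X_l=M$. By (11),
$$X_l^{q_0}X_{l-1}^{\gamma-1}\pi_{l+1}=\frac{M^{q_0}X_{l-1}^\gamma}{Zuv}\ge\frac{M^{q_0}u^\gamma}{3v}=\frac{M^2u}{3v}\big(u\sqrt M\big)^{\gamma-1}\ge\frac{\varepsilon M^2}6.$$
Thus $\mathcal LG\le-c\varepsilon M^2+CM^{7/8}$. Combine this with Lemma D.1 and take $K$ large. ∎

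### D.4 Existence and Recurrence

For $m\in\{2,3\}$ and positive coefficients $h_{k,i}$, consider the form
$$H_m=\sum_{k=1}^3\sum_{i=0}^{m-1}h_{k,i}X_{k+1}^{m-i}X_{k-1}^i,\qquad h_{k,m}:=h_{k+1,0}.$$
It is comparable to $M^m$. Write $x=X_{j+1}$ and $z=X_{j-1}$, so that $M=\max(x,z)$. The terms of $H_m$ free of $X_j$ are $\sum_{i=0}^mh_{j,i}x^{m-i}z^i$. Hence
$$\mathcal L_jH_m=\sum_{i=0}^{m-1}\Big[\ell_j\big((i+1)\alpha\big)h_{j,i+1}-w_j\big((m-i)\alpha\big)h_{j,i}\Big]x^{m-1-i}z^i.$$

As $j$ and $i$ vary, the $3m$ brackets link the $3m$ coefficients in one cycle. Let $\Pi_m=\prod_{n=1}^m\rho(n\alpha)$. If $\Pi_m<\infty$, the sign of each bracket is determined by the ratio $h_{j,i+1}/h_{j,i}$. The only constraint on these positive ratios is that their product is $1$. So we can make all brackets negative if $\Pi_m<1$, zero if $\Pi_m=1$, and positive if $\Pi_m>1$.

If $\Pi_m=\infty$, some bracket has $w_j\le0$ and is positive for every choice of coefficients. Choosing the coefficients successively around the rest of the cycle makes the other brackets positive too.

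We can therefore choose $H_m$ so that, at every state,
$$\mathcal L_jH_m\ \begin{cases}\le-cM^{m-1}&\text{if }\Pi_m<1,\\=0&\text{if }\Pi_m=1,\\\ge cM^{m-1}&\text{if }1<\Pi_m\le\infty.\end{cases}\tag{15}$$

Suppose $\Pi_3<1$. Lemma D.2 and $Z\le3M^2$ give $L(H_3+KG)\le-c$ for large $M$. Lemma 4.1(iii) proves the "if" half of part i, including the claims for (D).

Suppose $\Pi_2<1$. Then $F=H_2+KG$ satisfies $LF\le-cM/Z$ outside a compact set. On the event that this set is never reached, Lemma 4.1(i) shows that $F$ converges and $\int_0^\infty(M/Z)\,dt<\infty$. The first fact makes the path bounded, which contradicts the second. So the set is reached almost surely from every initial point. The Markov property and (12) give part iii.

### D.5 Non-existence

Suppose $\Pi_3\ge1$ and that a stationary distribution $\nu$ exists. We reach a contradiction in three steps.

**Step 1: $M^2/Z$ is $\nu$-integrable.** For $K\ge1$, let $F=\sum_lF_l$, where
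$$F_l=X_l^3-KX_l^2X_{l+1}+K^3X_l^{3-\gamma}X_{l-1}^\gamma.$$
Considering separately the cases $X_l\ge KX_{l+1}$ and $X_l<KX_{l+1}$ shows that
$$KX_l^2X_{l+1}\le X_l^3+K^3X_{l+1}^{3-\gamma}X_l^\gamma.$$
Hence $F\ge0$.

By (4), $\mathcal LX_l^3\le CX_l^2$. By (3) and (13), $\mathcal L(X_l^2X_{l+1})\ge cX_l^2\pi_{l-1}-CX_lX_{l+1}$. Put $\lambda=X_{l-1}/X_l$ and use (14) with $q=3-\gamma$. We obtain
$$\mathcal LF_l\le X_l^2\Big[C-cK\pi_{l-1}+K^3\big(C\lambda^\gamma-c\lambda^{\gamma-1}\pi_{l+1}\big)\Big]+CKZ,$$
with $c,C$ independent of $K$. Choose $K$ with $2C-cK/2\le-1$, and then $\delta\in(0,\frac12]$ with $K^3\delta^\gamma\le1$.

If both $X_{l\pm1}<\delta X_l$, then $\lambda<\delta$ and $\pi_{l-1}+\pi_{l+1}\ge\frac12$, so the bracket is at most $-1$. Otherwise $X_l^2\le Z/\delta$, and $X_l^2\lambda^\gamma\le X_l^2(1+\lambda)\le Z/\delta+Z$. In both cases, $\mathcal LF_l\le-X_l^2+C'Z$ for a constant $C'$. Summing gives $LF\le3C'-M^2/Z$, and Lemma 4.1(ii) applies.

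**Step 2: $\nu$ has compact support.** If $\Pi_3>1$, take $P=H_3$. If $\Pi_3=1$, then $\Pi_2<1$ by (12), and we take $P=H_3-H_2$. In both cases (15) gives $\mathcal L_jP\ge cM$. By Lemma D.2, for a suitable $K$ the function $\Phi=P-KG$ satisfies
$$L\Phi>0\quad\text{and}\quad\Phi\ge cM^3$$
outside a compact set. Choose $N$ larger than the maximum of $\Phi$ on that set.

Let $f$ be convex and $C^2$, with $f=0$ on $(-\infty,N]$, $f'>0$ on $(N,\infty)$, and $f'=1$ on $[N+1,\infty)$. Convexity gives $Lf(\Phi)\ge f'(\Phi)L\Phi\ge0$, and the last inequality is strict on $\{\Phi>N\}$.

We check the hypotheses of Lemma A.1 for $f(\Phi)$. Every monomial $X^n$ of $\Phi$ satisfies
$$S_nX^n\le CM^2/Z.\tag{16}$$
Indeed, when $n_k\ge1$ we have $\pi_kX^n=X^n/(X_kZ)\le M^2/Z$. The only other case is the exponent $\gamma$ in $G$. There, (1) and (11) give
$$\pi_{l-1}(1-\pi_{l-1})X_l^{q_0}X_{l-1}^\gamma\le\frac{2M^{q_0}X_{l-1}^\gamma}{Z\max(X_{l-1},v)}\le\frac{2M^{q_0}v^{\gamma-1}}Z\le\frac{2M^2}Z.$$

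By (4) and (16), both $|L\Phi|$ and $\mathbb E|\Phi(y+\xi)-\Phi(y)|$ are at most $CM^2/Z$, and $\Gamma(\Phi)\le CM^5/Z$. Now $f$ is $1$-Lipschitz, $f''(\Phi)$ has compact support, and $M^3\le C(1+f(\Phi))$. So Lemma A.1 applies with $\varphi=CM^2/Z$, which is integrable by Step 1. It gives $\int Lf(\Phi)\,d\nu=0$. Therefore $\nu\{\Phi>N\}=0$, and the support of $\nu$ is compact.

**Step 3: compact support is impossible.** For (D), a stationary path would stay in the support forever. But the diffusion is non-degenerate by Lemma 4.4, so it leaves every compact set almost surely.

For (A), every outcome $(I,J)$ has positive probability and acts continuously on $y$. So each outcome maps the support into itself. Let $y$ maximize $|y|$ on the support. Then every outcome satisfies $2y\cdot\xi+|\xi|^2\le0$, where
$$y\cdot\xi=\alpha r_{IJ}(\pi)(y_I-\pi\cdot y).$$
Choose $k\ne l$ with $y_k$ maximal and $y_l$ minimal. The outcomes with $I=k$ force $r_{ki}(\pi)\le0$ for all $i$, and those with $I=l$ force $r_{li}(\pi)\ge0$ for all $i$. Row $l$ then weakly dominates row $k$, which cannot happen in an RPS game.

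This proves the "only if" half of part i and completes the proof. ∎
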